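# Vacillation and Checksums in Iterative Learning from One-One Texts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Kötzing, Ma and Stephan showed that vacillation does not help an iterative learner on arbitrary texts, but does help on one-one texts. We ask what a learner can *remember* by vacillating, and show that the answer is a checksum in a finite abelian group. Every iterative learner that vacillates among at most $b$ grammars on one-one texts can be transformed effectively, without increasing $b$, into one whose memory converges except for a sum of weights of the data in an abelian group of order at most $b$ and a component used only to select the output. Every finite abelian group is needed. We derive exact vacillation bounds for a family of uniformly recursive classes, and with them a strict hierarchy. We also show that a class learnable with one parity bit can force unboundedly many U-shapes, and that checksums become useless when every datum may occur twice.

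## 1 Introduction

An *iterative* learner [Wie76] reads a text for an unknown language and computes each hypothesis from the previous hypothesis and the current datum. In explanatory learning [Gol67], the hypotheses must converge to one grammar for the language. Since the hypothesis is also the memory, almost all data then leave no trace. *Vacillatory* learning [Cas99] permits the learner to move forever among finitely many correct grammars. For an iterative learner this is also a form of memory, as $b$ grammars for one language can serve as the states of a finite automaton.

On arbitrary texts this memory is of no use. Jain, Kötzing, Ma and Stephan [JKMS16, Theorem 1] proved that vacillatory and explanatory iterative learning coincide. The same holds for learners with a separate memory that takes finitely many states during each successful run [CCJS07, KS21]. Restricting the input to *one-one* texts, in which no number is repeated, does not help explanatory iterative learners either [JKMS16, Theorem 19]. The two relaxations together do add power [JKMS16, Theorem 20]. However, the learner witnessing this computes its hypothesis from the last number seen, and the separation is recursion-theoretic. It says nothing about what can be remembered.

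The following class shows that something can. It consists of the set of even numbers and, for each $n$, the sets
$$\{0,2,\ldots,2n\}\cup\{2n+1\}\quad\text{and}\quad\{0,2,\ldots,2n+2\}\cup\{2n+1\}.$$
It has no explanatory iterative learner [JKMS16, Theorem 21]. On one-one texts, a learner can alternate between two grammars for the even numbers and thereby keep the parity of the number of data seen. Once $2n+1$ appears, this parity distinguishes the two remaining candidates.

So, *what can an iterative learner remember by vacillating?* It may run an arbitrary finite automaton, which can be sensitive to the order of the data. It may replace this automaton finitely often, passing information from each automaton to the next. We show that a commutative sum is all that ever needs to be passed on. The results are as follows.

- Every learner with vacillation bound $b$ can be brought into a *checksum normal form* with abelian groups of order at most $b$ (Theorem 3). This characterises finite-state learning from one-one texts exactly, level by level (Corollary 7).
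- Checksums in $H$ can replace checksums in $G$ if and only if $G$ embeds into $H$ (Corollary 11). In particular, cyclic groups do not suffice.
- For each recursive $S\subseteq\mathbb Z^k\setminus\{0\}$ there is an explicit class whose least vacillation bound is the least index of a subgroup of $\mathbb Z^k$ disjoint from $S$ (Theorem 9).
- Non-U-shapedness, decisiveness, caution and weak monotonicity do not restrict explanatory iterative learning [CM08, JKMS16]. All four become restrictive with a single parity bit (Theorem 14).
- The gain from checksums disappears if each number may occur twice, but survives any fixed bound on the total number of repetitions (Theorems 15 and 16).

The closest analogue of the normal form comes from data streams. Ganguly [Gan08] and Li, Nguyen and Woodruff [LNW14] replace algorithms for streams with insertions and deletions by linear sketches; see also [KP20]. We borrow their idea of passing to a terminal strongly connected component and factoring by a lattice. In their setting the alphabet is finite, and data inserted to steer the algorithm can be deleted again. Here each number must be used exactly once, the relevant finite automaton is not known in advance, and the simulation has to converge. Recording the hypotheses visited so far follows the proof of [JKMS16, Theorem 1]. Recent work on bounded memory [KMSV26] also restricts repetitions, but concerns generation and the identification of finite classes.

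Sections 2 and 3 fix notation and criteria. Section 4 proves the normal form, Section 5 determines exact bounds, and Section 6 treats update constraints and repeated data.

## 2 Mathematical Preliminaries

We use standard notation from recursion theory [Rog67]. In particular, $W_e$ is the r.e. set with grammar $e$ and $\langle\cdot,\cdot\rangle$ is a recursive pairing function. We fix a one-one recursive function pad with recursive range and $W_{\mathrm{pad}(e,s)}=W_e$. Let $\mathrm{gr}(\mathrm{pad}(e,s))=e$, and let $\mathrm{gr}(q)=q$ for $q$ outside the range of pad.

A *datum* is a natural number or the pause symbol $\#$. For sequences of data, $\diamond$ is concatenation, $\subseteq$ is the initial segment relation, and $\mathrm{content}(\sigma)$ is the set of numbers in $\sigma$. A sequence is *one-one* if no number occurs in it twice; pauses are unrestricted. A *bag* is a finite multiset of data, and its members, counted with multiplicity, are its *items*. We write $+$ and $-$ for sum and difference of bags. An *arrangement* of a bag is a sequence listing exactly its items.

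Let $\Theta$ be a finite nonempty alphabet. For a word $u$ over $\Theta$, the vector $[u]\in\mathbb Z^\Theta$ counts the occurrences of each letter. Suppose each letter acts as a map from a finite nonempty set $C$ to itself, and write $p\cdot u$ for the result of applying the letters of $u$ to $p$ from left to right. The action is *strongly connected* if every element of $C$ can be reached from every other. A word $u$ is a *loop at $p$* if $p\cdot u=p$. The *loop lattice* $\Lambda$ is the subgroup of $\mathbb Z^\Theta$ generated by the vectors of all loops. It is computable from the action, as loops of length at most $|C|$ already generate it.

The next lemma uses the familiar cycle-splicing argument behind Parikh's theorem [Par66].

**Lemma 1.** *For a strongly connected action the following hold.*

(a) *If $p\cdot u=p\cdot v$, then $[u]-[v]\in\Lambda$.*

(b) *$\Lambda$ has at most $|C|$ cosets in $\mathbb Z^\Theta$, and each contains the vector of a word shorter than $|C|$.*

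(c) *One can compute a number $K$ such that, for each $p\in C$, every vector in $\Lambda$ with all entries at least $K$ is the vector of a loop at $p$.*

*Proof.* (a) Choose $z$ with $p\cdot uz=p$. Then $uz$ and $vz$ are both loops.

(b) Let $m=|C|!$. Iterating a letter $a$ leads into a cycle, so $a^m$ is a loop at some $p_a\in C$. Thus $m\mathbb Z^\Theta\subseteq\Lambda$. Hence every coset contains a nonnegative vector, that is, some $[u]$. Fix $p$. By (a), the coset of $[u]$ is determined by $p\cdot u$. This element can also be reached from $p$ by a word shorter than $|C|$.

(c) Since $\Lambda/m\mathbb Z^\Theta$ is finite, the vectors of loops generate it as a monoid. Take a loop at $p$ that visits all of $C$. By splicing further loops into it we find, for each $\gamma\in\Lambda/m\mathbb Z^\Theta$, a loop $z_{p,\gamma}$ at $p$ that visits all of $C$ and has its vector in $\gamma$. Let $K$ bound the lengths of these finitely many words. If $v\in\gamma$ has all entries at least $K$, then the entries of $v-[z_{p,\gamma}]$ are nonnegative multiples of $m$. For each letter $a$, insert the appropriate power of $a^m$ at a visit to $p_a$. □

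## 3 Learning Criteria

A *text* for $L$ is an infinite sequence of data with content $L$. An iterative learner consists of an initial hypothesis and a partial recursive update function $M(q,x)$. All hypotheses are numbers; the customary symbol "?" can be simulated by padding. We write $M^*(q,\sigma)$ for the hypothesis reached from $q$ on reading $\sigma$, and $M^*(\sigma)$ if $q$ is the initial hypothesis.

Let $b\in\{1,2,\ldots\}\cup\{*\}$, where "at most $*$" means "finitely many". The sequence $q_0,q_1,\ldots$ of hypotheses on a text for $L$ satisfies

- $\mathbf{Fex}_b$ if all $q_i$ are defined, they take finitely many values, at most $b$ values occur infinitely often, and these values are grammars for $L$;
- $\mathbf{StEx}_b$ if it satisfies $\mathbf{Fex}_b$ and $\mathrm{gr}(q_0),\mathrm{gr}(q_1),\ldots$ converges.

For $b=1$, both are explanatory convergence $\mathbf{Ex}$. Under $\mathbf{StEx}_b$ the grammar converges and only the padding, which acts as a memory state, keeps changing. Thus $\mathbf{StEx}_*$ expresses learning with finitely many memory states as in [CCJS07, KS21].

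Criteria are named as in [JKMS16]. For example, $\mathbf{Txt}^{1\text{-}1}\mathbf{ItFex}_b$ consists of the classes $\mathcal L$ for which one iterative learner satisfies $\mathbf{Fex}_b$ on all one-one texts for members of $\mathcal L$. Without a superscript all texts are admitted. $\mathbf{TxtGEx}$ denotes explanatory learning with access to all past data. We use the following result [JKMS16, Theorems 1 and 19]:
$$\mathbf{TxtItFex}_*=\mathbf{TxtItEx}=\mathbf{Txt}^{1\text{-}1}\mathbf{ItEx}.\tag{E1}$$

Our normal form has three components: a *notebook* that is rewritten only finitely often, a *checksum*, and a *display* holding the current grammar.

**Definition 2.** A *checksum learner* has an initial notebook $\kappa_0$. From a notebook $\kappa$ it computes a finite abelian group $G_\kappa$, a finite set $C_\kappa$ of displays and an initial display $d_\kappa\in C_\kappa$. It also has partial recursive functions
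$$w(\kappa,x)\in G_\kappa\cup\{!\},\qquad \mathrm{next}(\kappa,d,x)\in C_\kappa,\qquad \mathrm{new}(\kappa,g,x),$$
where $w(\kappa,\#)\in\{0,!\}$. In configuration $(\kappa,g,d)$ its hypothesis is $\mathrm{pad}(d,\langle\kappa,g\rangle)$. It starts in $(\kappa_0,0,d_{\kappa_0})$, and on datum $x$ it moves from $(\kappa,g,d)$ to
$$\begin{cases}
(\kappa,\ g+w(\kappa,x),\ \mathrm{next}(\kappa,d,x)), & \text{if } w(\kappa,x)\in G_\kappa;\\
(\kappa',0,d_{\kappa'})\text{ with }\kappa'=\mathrm{new}(\kappa,g,x), & \text{if } w(\kappa,x)={!}.
\end{cases}$$
In the first case $w(\kappa,x)$ is the *weight* of $x$. A step of the second kind is an *exception*.

The learner *learns* $L$ if, on every one-one text for $L$, all steps are defined, there are finitely many exceptions, and almost all displays are grammars for $L$. It is *plain* if every $C_\kappa$ is a singleton.

The display has no influence on the checksum or on any later notebook. So the next notebook depends on the data between two exceptions only through the sum of their weights. This sum is independent of their order and of pauses. For a plain learner, the grammar depends on the notebook alone.

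For a family $\mathcal G$ of finite abelian groups, let $\mathbf{Chk}[\mathcal G]$ consist of the classes learnt by a plain checksum learner whose groups all belong to $\mathcal G$, up to isomorphism. We write $\mathbf{Chk}[G]$ for a single group, and $\mathbf{Chk}_b$ for the groups of order at most $b$. Clearly $\mathbf{Chk}_b\subseteq\mathbf{Txt}^{1\text{-}1}\mathbf{ItStEx}_b$. Treating mind changes as exceptions and using (E1) gives $\mathbf{Chk}_1=\mathbf{TxtItEx}$.

## 4 The Checksum Normal Form

We first describe the difficulty in the simulation and how it is resolved. On arbitrary texts, a simulator can steer a learner $M$ back to an earlier hypothesis by showing it old data again. On one-one texts it can only reorder the data, and it cannot store all of them.

Suppose that $M$ has entered a finite strongly connected set of hypotheses which certain kinds of data never make it leave. We call this a *trap*. By Lemma 1, a large enough bag of such data with checksum zero can be arranged into a loop. The simulator therefore keeps a reserve of such data and forgets the rest, retaining their checksum. When needed, it takes a few items out of the reserve so that the remaining reserve and the forgotten data have checksum zero. It may then assume that $M$ has already read those in a loop.

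The simulator does not know which kinds of data will occur infinitely often, so it may have to change traps many times. It must not use up its reserves in doing so, and it must not postpone any datum forever. We arrange that data are spent only when a trap is first *opened*, or when a new hypothesis of $M$ is found. Later visits to a trap are tentative, and the data forgotten during them are all placed at the first visit.

**Theorem 3.** *From $b$ and a program for an iterative learner $M$, one can compute checksum learners $N$ and $N'$, with all groups of order at most $b$, such that the following hold.*

(a) *If $M$ $\mathbf{Txt}^{1\text{-}1}\mathbf{ItFex}_b$-learns $L$, then $N$ learns $L$ and satisfies $\mathbf{Fex}_b$ on all one-one texts for $L$.*

(b) *$N'$ is plain, and it learns every language that $M$ $\mathbf{Txt}^{1\text{-}1}\mathbf{ItStEx}_b$-learns.*

*Proof.* We construct $N$ and give the modification for $N'$ at the end.

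*Traps.* Let $V$ be a finite nonempty set of hypotheses and let $n=|V|$. A *colour* is a map $V\to V\cup\{\bot\}$. The colour $\chi(x)$ of a datum $x$ sends $p$ to $M(p,x)$ if this value is in $V$, and to $\bot$ if it is outside $V$.

A *trap* is a pair $t=(C_t,\Theta_t)$ such that

- $C_t\subseteq V$ is nonempty and has at most $b$ elements;
- $\Theta_t$ is a nonempty set of colours, each mapping $C_t$ into itself;
- the action of $\Theta_t$ on $C_t$ is strongly connected.

Let $\Lambda_t$ be the loop lattice of this action. Let $G_t$ be the quotient of $\mathbb Z^{\Theta_t}$ by the subgroup generated by $\Lambda_t$ and, if $\chi(\#)\in\Theta_t$, the unit vector of $\chi(\#)$. By Lemma 1(b), $|G_t|\le|C_t|$. If $\chi(x)\in\Theta_t$, let $w_t(x)\in G_t$ be the class of the unit vector of $\chi(x)$. Extend $w_t$ additively to bags.

Let $J$ be the number of traps, let $K$ satisfy Lemma 1(c) for all of them, and put $r=K+Jn$. All these objects depend on $V$. For a bag $X$ with colours in $\Theta_t$ we have two facts.

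(A) If $X$ has at least $n$ items of each colour in $\Theta_t$, then each element of $G_t$ is the weight of a subbag with fewer than $n$ items.

(B) If $X$ has at least $K$ items of each colour in $\Theta_t$ and $w_t(X)=0$, then, for each $p\in C_t$, some arrangement of $X$ and finitely many extra pauses takes $M$ from $p$ to $p$.

Fact (A) follows from Lemma 1(b). For (B), the vector counting the colours of $X$ lies in $\Lambda_t$, up to a multiple of the unit vector of $\chi(\#)$ in the case $\chi(\#)\in\Theta_t$. As $\Lambda_t$ has finite index, this multiple can be compensated by adding pauses. Now apply Lemma 1(c).

*The notebook.* A notebook of $N$ contains

- a set $V$ as above and a hypothesis $q\in V$;
- a list $B$ of data in order of arrival, also regarded as a bag;
- a set $O$ of *open* traps and, for each $s\in O$, a bag $R_s$ (its *reserve*) and an element $g_s\in G_s$;
- possibly one *active* trap $t\in O$, with an initial display in $C_t$.

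Initially $q$ is the initial hypothesis of $M$, $V=\{q\}$, and $B$ and $O$ are empty.

If no trap is active, then the group is trivial, the display is $q$, and every datum causes an exception. If $t$ is active, then the group is $G_t$ and the set of displays is $C_t$. In this case a datum $x$ with $\chi(x)\in\Theta_t$ has weight $w_t(x)$ and changes the display from $d$ to $M(d,x)$. All other data cause exceptions.

*Exceptions.* Consider an exception with datum $x$ and checksum $g$. If a trap $t$ is active, add $g$ to $g_t$ and deactivate $t$. Append $x$ to $B$. Using (A), choose for each $s\in O$ a bag $Y_s\subseteq R_s$ with fewer than $n$ items and $w_s(Y_s)=g_s$. Put
$$P=B+\sum_{s\in O}Y_s.$$

Call a trap $t$ *available* if

- $B$ has at least $r+n$ items of each colour in $\Theta_t$, and
- there are a bag $R\subseteq B$, consisting of exactly $r$ items of each colour in $\Theta_t$, and an arrangement $\rho$ of $P-R$ with $M^*(q,\rho)\in C_t$.

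The *reach* of $t$ is the longest final segment of $B$ whose items all have colours in $\Theta_t$. Carry out the first applicable case below, making all choices in a fixed effective way.

(i) Some arrangement $\rho$ of $P$ leads $M$ from $q$ through a hypothesis outside $V$. Add all hypotheses on this run to $V$, replace $q$ by $M^*(q,\rho)$, and empty $B$ and $O$.

(ii) No trap is available. Make no further change.

In the remaining two cases, select an available trap $t$ with longest reach, together with witnesses $R$ and $\rho$.

(iii) $t\notin O$. Replace $q$ by $M^*(q,\rho)$ and empty $B$. For each $s\in O$, replace $R_s$ by $R_s-Y_s$ and $g_s$ by $0$. Then add $t$ to $O$, with $R_t=R$ and $g_t=w_t(R)$.

(iv) $t\in O$. Activate $t$ with initial display $M^*(q,\rho\diamond\eta)$, where $\eta$ is an arrangement of $R$. Make no further change.

This completes the definition of $N$.

*Verification.* Let $T$ be a one-one text for a language $L$ as in (a). For the analysis we maintain sequences $\pi_0\subseteq\pi$, initially empty, and a bag $F_s$ of forgotten data for each open trap $s$. These are not known to $N$.

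**Claim 4.** *All steps of $N$ on $T$ are defined, and $\pi_0$, $\pi$ and the $F_s$ can be maintained so that the following hold after each step.*

(I1) *The items of $\pi$, $B$ and all $R_s$ and $F_s$ with $s\in O$ are exactly the data read so far, plus finitely many extra pauses.*

(I2) *$M^*(\pi)=q$. Each member of $V$ is $M^*(\alpha)$ for some $\alpha\subseteq\pi_0$. For each $s\in O$ there is $\alpha_s$ with $\pi_0\subseteq\alpha_s\subseteq\pi$ and $M^*(\alpha_s)\in C_s$.*

(I3) *For $s\in O$, the bag $R_s+F_s$ has colours in $\Theta_s$. Its weight is $g_s$, plus the current checksum if $s$ is active. The bag $R_s$ has at least $r-(|O|-1)n$ items of each colour in $\Theta_s$.*

We prove the claim by induction. The learner $M$ is defined on every one-one sequence with content in $L$, since such a sequence extends to a one-one text for $L$. By (I1), $N$ needs colours only for pauses and for numbers of $L$ not occurring in $\pi_0$. By (I2), these colours are defined. The runs of $M$ from $q$ on arrangements of $P$ are defined for the same reason. As $|O|\le J$, each reserve has at least $K+n$ items of each of its colours, so the $Y_s$ exist.

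If a step is not an exception, add its datum to $F_t$ for the active trap $t$. This preserves the invariants.

At an exception, each bag $(R_s-Y_s)+F_s$ has weight $0$ and at least $K$ items of each colour in $\Theta_s$. By (B), it can be arranged, with extra pauses, into a sequence that takes $M$ from $M^*(\alpha_s)$ back to the same hypothesis. Insert these sequences into $\pi$ at the ends of the respective $\alpha_s$, and call the result $\pi^+$. Then:

(E2) $\pi_0\subseteq\pi^+$ and $M^*(\pi^+)=q$. The items of $\pi^+$ and $P$ are exactly the data read so far, plus extra pauses.

In case (i), replace both $\pi_0$ and $\pi$ by $\pi^+\diamond\rho$. The invariants follow from (E2), as $B$ and $O$ become empty.

In case (iii), replace $\pi$ by $\pi\diamond\rho$, let $\alpha_t$ be this new sequence, and let $F_t$ be empty. The items of $P$ are divided between $\rho$ and $R_t$, so (I1) and (I2) hold. Each older reserve loses fewer than $n$ items, of total weight $g_s$, while $|O|$ grows by one. So (I3) holds as well.

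In cases (ii) and (iv), leave $\pi_0$, $\pi$ and the $F_s$ unchanged. This proves Claim 4.

**Claim 5.** *Cases (i) and (iii) occur finitely often.*

Each occurrence of (i) enlarges $V$ and extends $\pi_0$ to a one-one sequence containing all numbers read so far. If this happened infinitely often, the union of the sequences $\pi_0$ would be a one-one text for $L$ on which $M$ outputs infinitely many hypotheses. Hence $V$ is eventually fixed. After that, each occurrence of (iii) enlarges $O$, which has at most $J$ members. This proves Claim 5.

**Claim 6.** *There are finitely many exceptions.*

Suppose otherwise. From some point on, only cases (ii) and (iv) occur. Then $V$, $q$ and $O$ are fixed and $B$ only grows. Let $\Theta_\infty$ be the nonempty set of colours occurring infinitely often in the rest of $T$.

For each $a\in\Theta_\infty$, the list $B$ eventually has at least $r+n$ items of colour $a$. Indeed, as long as it has fewer, no trap with colour $a$ is activated, so every datum of colour $a$ is appended to $B$. Call an exception *late* if $B$ has reached these numbers and the current datum and all later data have colours in $\Theta_\infty$. Almost all exceptions are late.

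We show that at each late exception some trap $(C,\Theta_\infty)$ is available. Choose $R\subseteq B$ consisting of $r$ items of each colour in $\Theta_\infty$. Then $P-R$ still has at least $n$ items of each of these colours. Let $\rho_1$ arrange the items of $P$ with colours outside $\Theta_\infty$, and let $p=M^*(q,\rho_1)$. Since (i) does not apply, $p\in V$.

No word over $\Theta_\infty$ leads from $p$ to $\bot$. A shortest such word would have length at most $n$, so it could be spelled with the remaining items of $P$, and (i) would apply. Hence the hypotheses reachable from $p$ by words over $\Theta_\infty$ form a subset of $V$ closed under $\Theta_\infty$. Let $C$ be a minimal nonempty closed subset of it. By minimality, the action on $C$ is strongly connected.

Some word shorter than $n$ leads from $p$ into $C$. Continue $\rho_1$ with items of $P-R$ spelling this word, and then with the rest of $P-R$. This gives an arrangement $\rho$ of $P-R$ with $M^*(q,\rho)\in C$.

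It remains to bound $|C|$. Let $\eta$ arrange $R$. Choose a loop $z$ at $M^*(q,\rho\diamond\eta)$ that visits all of $C$ and contains every letter of $\Theta_\infty$. The unread part of $T$ has infinitely many items of each colour in $\Theta_\infty$ and no others. Using the items of each colour in their original order, rearrange it into a sequence $T'$ with colours $zzz\ldots$. By (E2),
$$\pi^+\diamond\rho\diamond\eta\diamond T'$$
is a one-one text for $L$. On this text $M$ outputs every member of $C$ infinitely often, so $C$ has at most $b$ elements. Thus $(C,\Theta_\infty)$ is an available trap.

Consequently every late exception falls under (iv). The reach of $(C,\Theta_\infty)$ includes the data of all late exceptions so far. The activated trap has a reach at least as long, so its colours include the colours of all these data. The next exception must therefore be caused by a different colour. Hence the late exceptions have pairwise distinct colours, which is impossible as there are finitely many colours. This proves Claim 6.

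After the last exception some trap $t$ is active, since otherwise the next datum would cause another exception. Take $\pi^+$, $\rho$ and $\eta$ from that last exception, and let $T''$ be the unread part of $T$. By (E2), $\pi^+\diamond\rho\diamond\eta\diamond T''$ is a one-one text for $L$. The displays of $N$ are exactly the hypotheses of $M$ along the part $T''$ of this text, so almost all of them are grammars for $L$.

By Lemma 1(a), the checksum in this last phase is determined by the display. Hence $N$ takes at most $|C_t|$ configurations in this phase and satisfies $\mathbf{Fex}_b$. This proves (a).

For (b), add to the definition of a trap that gr is constant on $C_t$. While $t$ is active, use this constant value as the only display. Claims 4 and 5 are unaffected. In Claim 6, all members of $C$ occur infinitely often on one text for $L$, so $\mathbf{StEx}_b$ ensures that gr is constant on $C$. Finally, $M$ stays in $C_t$ along $T''$, so the last display is a grammar for $L$. □

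The construction only evaluates $M$. It therefore also applies when neither learner is required to be computable. Part (b) gives the following characterisation.

**Corollary 7.** *For all $b$, $\mathbf{Txt}^{1\text{-}1}\mathbf{ItStEx}_b=\mathbf{Chk}_b$.*

In part (a) the display cannot be omitted. A learner with full information can replace repeated numbers by pauses, so $\mathbf{Chk}_*\subseteq\mathbf{TxtGEx}$. On the other hand, $\mathbf{Txt}^{1\text{-}1}\mathbf{ItFex}_*\not\subseteq\mathbf{TxtGEx}$ by [JKMS16, Theorem 20]. The next result shows that for infinite languages this is the only obstacle, and that the display matters only for reasons of computability.

**Theorem 8.** (a) *A class of infinite languages is in $\mathbf{Chk}_b$ if and only if it is in $\mathbf{Txt}^{1\text{-}1}\mathbf{ItFex}_b\cap\mathbf{TxtGEx}$.*

(b) *If learners need not be computable, then $\mathbf{Txt}^{1\text{-}1}\mathbf{ItFex}_b$ and $\mathbf{Chk}_b$ coincide on all classes of r.e. languages.*

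*Proof.* (a) Necessity is clear. For sufficiency, let $M$ be an iterative $\mathbf{Fex}_b$-learner for $\mathcal L$ on one-one texts. By order independence [BB75, Ful90], $\mathcal L\in\mathbf{TxtGEx}$ has a total recursive learner $U$ that, for each $L\in\mathcal L$, converges to the same grammar $e_L$ on all texts for $L$. Let $T_q$ be a text for $W_q$, recursive uniformly in $q$, and let $T_q[x]$ be its initial segment of length $x$.

Define a learner with hypotheses $\mathrm{pad}(e,q)$, where $q$ is the current hypothesis of $M$. On datum $x$ it replaces $q$ by $q'=M(q,x)$. If $x$ is a number, it also replaces $e$ by $U(T_{q'}[x])$.

On a one-one text for $L\in\mathcal L$, the hypothesis $q'$ eventually ranges over at most $b$ grammars for $L$. Infinitely many numbers appear in the text, and they tend to infinity. So $e$ converges to $e_L$. The new learner satisfies $\mathbf{StEx}_b$, and Corollary 7 applies.

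(b) Replace each hypothesis $q$ by $\mathrm{pad}(e,q)$, where $e$ is the least grammar for $W_q$. Then apply the construction of Theorem 3(b). □

## 5 Exact Vacillation Bounds

The normal form turns lower bounds on vacillation into questions about abelian groups. We now give classes for which these questions have exact answers.

Fix $k\ge1$. Split the set $A$ of even numbers into infinite recursive sets $A_1,\ldots,A_k$. For finite $D\subseteq A$ let
$$[D]=(|D\cap A_1|,\ldots,|D\cap A_k|).$$
For finite $D,E\subseteq A$, let $\mu(D,E)$ be an odd number that effectively codes the pair $(D,E)$. For a recursive set $S\subseteq\mathbb Z^k\setminus\{0\}$, let $\mathcal L_S$ consist of $A$ and, whenever $[D]-[E]\in S$, the two languages
$$D\cup\{\mu(D,E)\}\quad\text{and}\quad E\cup\{\mu(D,E)\}.$$
This class is uniformly recursive. With full information it is learnt by conjecturing $A$ until an odd number appears, and the set of data seen from then on.

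Say that a finite abelian group $G$ *separates* $S$ if some homomorphism $h:\mathbb Z^k\to G$ is nonzero on every member of $S$. Let $\mathrm{ind}(S)$ be the least order of such a group, or $\infty$ if there is none. Equivalently, $\mathrm{ind}(S)$ is the least index of a subgroup of $\mathbb Z^k$ disjoint from $S$. We write $\mathbf e_1,\ldots,\mathbf e_k$ for the unit vectors.

**Theorem 9.** (a) *If $G$ separates $S$, then $\mathcal L_S\in\mathbf{Chk}[G]$.*

(b) *Every checksum learner for $\mathcal L_S$, plain or not, uses a group that separates $S$.*

(c) *For finite $b$,*
$$\mathcal L_S\in\mathbf{Txt}^{1\text{-}1}\mathbf{ItFex}_b\iff\mathcal L_S\in\mathbf{Txt}^{1\text{-}1}\mathbf{ItStEx}_b\iff b\ge\mathrm{ind}(S).$$
*The lower bounds also hold for learners that are not computable.*

*Proof.* (a) Let $h$ be a separating homomorphism. The first notebook displays a grammar for $A$ and gives members of $A_i$ the weight $h(\mathbf e_i)$. An odd number $\mu=\mu(D,E)$ causes an exception, at which $\mu$ and the checksum $c$ are written into the notebook. From then on, each member of $A_i$ causes an exception that adds $h(\mathbf e_i)$ to $c$. Pauses always have weight $0$.

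After seeing $\mu$, the learner displays a grammar for $D\cup\{\mu\}$ if $c=h([D])$, and for $E\cup\{\mu\}$ otherwise. As $h([D])\ne h([E])$, it is correct once all of the finite target has appeared.

(b) There is a one-one sequence $\sigma$ with content in $A$ such that no one-one extension with content in $A$ causes a further exception. Otherwise, by alternately forcing an exception and appending the least missing member of $A$, we would obtain a one-one text for $A$ with infinitely many exceptions.

Let $\kappa$ be the notebook after $\sigma$. Pauses and all members of $A\setminus\mathrm{content}(\sigma)$ have weights in $G_\kappa$. For each $i$, choose an infinite set $Z_i\subseteq A_i\setminus\mathrm{content}(\sigma)$ whose members share one weight, and let $h(\mathbf e_i)$ be this weight. This defines a homomorphism $h:\mathbb Z^k\to G_\kappa$.

Suppose that $h(s)=0$ for some $s\in S$. There are infinitely many pairs of finite sets $X,Y\subseteq Z_1\cup\dots\cup Z_k$ with $[X]-[Y]=s$. For such a pair put
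$$D=\mathrm{content}(\sigma)\cup X,\qquad E=\mathrm{content}(\sigma)\cup Y,\qquad \mu=\mu(D,E).$$
Different pairs give different numbers $\mu$. As $C_\kappa$ is finite, we can choose the pair so that $C_\kappa$ contains no grammar for $D\cup\{\mu\}$.

Let $\xi$ and $\zeta$ arrange $X$ and $Y$. The learner must leave the notebook $\kappa$ on the text $\sigma\diamond\xi\diamond\mu\diamond\#^\infty$, so $w(\kappa,\mu)={!}$. The checksums after $\sigma\diamond\xi$ and $\sigma\diamond\zeta$ differ by $h(s)=0$. Hence the learner is in the same configuration after $\sigma\diamond\xi\diamond\mu$ and after $\sigma\diamond\zeta\diamond\mu$. Followed by pauses, these sequences give texts for different members of $\mathcal L_S$, a contradiction. Thus $G_\kappa$ separates $S$.

(c) Combine (a), (b) and Theorem 3(a). No step of the lower bound needs the learner to be computable. □

Case [Cas99] proved that the vacillation hierarchy is strict for computable learners with full information. The following hierarchy is of a different kind, since its witnesses are explanatorily learnable and its lower bounds do not depend on computability.

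**Corollary 10.** *For each finite $b$, there is a uniformly recursive class in $\mathbf{Chk}_{b+1}$ that is not in $\mathbf{Txt}^{1\text{-}1}\mathbf{ItFex}_b$. For $d\ge1$, the least vacillation bound for $\mathcal L_{\{d\}}$ is the least positive integer that does not divide $d$.*

*Proof.* Take $k=1$. The subgroup $m\mathbb Z$ is disjoint from $\{1,\ldots,b\}$ exactly if $m>b$. It is disjoint from $\{d\}$ exactly if $m$ does not divide $d$. □

Next we show that every finite abelian group is needed in the normal form, at least as a subgroup.

**Corollary 11.** *$\mathbf{Chk}[G]\subseteq\mathbf{Chk}[\mathcal G]$ if and only if $G$ is isomorphic to a subgroup of a member of $\mathcal G$. In particular, some class in $\mathbf{Chk}_4$ has no checksum learner that uses only cyclic groups, however large.*

*Proof.* A checksum in a subgroup can be kept in the whole group, which gives one direction. For the other, write $G=\mathbb Z^k/\Lambda$ and let $S=\mathbb Z^k\setminus\Lambda$. Then $\mathcal L_S\in\mathbf{Chk}[G]$. By Theorem 9(b), every checksum learner for $\mathcal L_S$ uses a group $H$ with a homomorphism $h:\mathbb Z^k\to H$ whose kernel lies in $\Lambda$. So $G$ is a quotient of the image of $h$. A quotient of a finite abelian group is isomorphic to a subgroup of it, and hence $G$ embeds into $H$. For the last statement take $G=\mathbb Z_2\times\mathbb Z_2$. □

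Even for finite $S$, the exact bound can depend on finite geometry. An *abelian planar difference set of order $n$* is a set of $n+1$ elements in an abelian group of order $n^2+n+1$ such that each nonzero element is a difference of two of them in exactly one way.

**Corollary 12.** *For each $n\ge2$ there is a uniformly recursive class whose least vacillation bound on one-one texts is at least $n^2+n+1$, with equality if and only if an abelian planar difference set of order $n$ exists.*

*Proof.* Let $k=n+1$. Let $S$ consist of the $n^2+n$ vectors $\mathbf e_i-\mathbf e_j$ with $i\neq j$, and all differences of two distinct such vectors. A homomorphism $h$ is nonzero on $S$ exactly if the elements $h(\mathbf e_i)-h(\mathbf e_j)$ with $i\ne j$ are nonzero and pairwise distinct. Now apply Theorem 9(c). □

Thus equality holds for prime powers $n$ [Sin38], and fails for $n=6$ [BR49].

## 6 Update Constraints and Repeated Data

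The negative results of this section concern the behaviour of a given learner. They use the following lemma.

**Lemma 13.** *Suppose an iterative learner $M$ satisfies $\mathbf{Fex}_*$ on all one-one texts for $A$. Then there are a one-one sequence $\sigma$ with content in $A$, an infinite set $Z\subseteq A\setminus\mathrm{content}(\sigma)$, a number $m\ge1$ and hypotheses $q_0,\ldots,q_{m-1}$ such that $M^*(\sigma)=q_0$ and*
$$M(q_i,z)=q_{(i+1)\bmod m}\qquad\text{for all } i<m \text{ and } z\in Z.$$

*Proof.* There is a one-one sequence $\sigma_0$ with content in $A$ whose one-one extensions with content in $A$ produce only a finite set $Q$ of hypotheses. Otherwise we could build a one-one text for $A$ on which infinitely many hypotheses occur.

Each $x\in A\setminus\mathrm{content}(\sigma_0)$ induces a partial map $Q\to Q$, given by $p\mapsto M(p,x)$ where this is defined and in $Q$. Infinitely many $x$ induce the same map $f$. Reading distinct such numbers after $\sigma_0$ iterates $f$ without leaving $Q$, and so leads into a cycle. Extend $\sigma_0$ in this way to a sequence $\sigma$ ending on the cycle, and let $Z$ consist of the unused numbers inducing $f$. □

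Explanatory iterative learners can be made non-U-shaped [CM08], and also decisive, cautious and weakly monotonic [JKMS16, Theorem 10]. On arbitrary texts this carries over to finite-state learners [KS21]. For vacillatory learners with full information, U-shapes can be necessary for reasons of computability [CCJS08]. The next theorem shows that on one-one texts they can be necessary for reasons of memory alone.

**Theorem 14.** *The class $\mathcal L_{\{1\}}$ is in $\mathbf{Chk}_2$. Let $M$ be any iterative learner, computable or not, that $\mathbf{Fex}_*$-learns it from one-one texts. Then for each $c\ge1$ there is a one-one text for a member of the class on which $M$ moves at least $c$ times from the target language to a proper superset and back.*

*In particular, $M$ is neither non-U-shaped, decisive, cautious nor weakly monotonic.*

*Proof.* The first statement follows from Theorem 9(a). Take $\sigma$, $Z$ and $m$ from Lemma 13, and choose distinct $z_0,\ldots,z_{cm}\in Z$. Put
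$$E=\mathrm{content}(\sigma)\cup\{z_1,\ldots,z_{cm}\},\qquad D=E\cup\{z_0\},\qquad \mu=\mu(D,E).$$
Let $0\le j\le cm$, and let $\tau$ be any one-one sequence with content $\{\mu,z_1,\ldots,z_j\}$.

If $j\equiv0\pmod m$, then inserting $z_{j+1},\ldots,z_{cm}$ directly after $\sigma$ returns $M$ to $q_0$. This insertion turns $\sigma\diamond\tau\diamond\#^\infty$ into a one-one text for $E\cup\{\mu\}$. Hence $M^*(\sigma\diamond\tau\diamond\#^l)$ is a grammar for $E\cup\{\mu\}$ for all large $l$.

If $j\equiv1\pmod m$, insert $z_0,z_{j+1},\ldots,z_{cm}$ instead. The same argument shows that $M^*(\sigma\diamond\tau\diamond\#^l)$ is a grammar for $D\cup\{\mu\}$ for all large $l$. In particular, $m\ge2$.

Now choose $l_0,l_1,\ldots$ successively and large enough in the text
$$\sigma\diamond\mu\diamond\#^{l_0}\diamond z_1\diamond\#^{l_1}\diamond\cdots\diamond z_{cm}\diamond\#^\infty$$
for $E\cup\{\mu\}$. Then $M$ conjectures the target in the pause blocks $0,m,\ldots,cm$. It conjectures the proper superset $D\cup\{\mu\}$ in the blocks $1,m+1,\ldots,(c-1)m+1$. □

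Finally we determine how much repetition makes checksums useless. Let $\mathbf{Txt}^{\le2}$ refer to the texts in which each number occurs at most twice.

**Theorem 15.** *$\mathbf{Txt}^{\le2}\mathbf{ItStEx}_*=\mathbf{TxtItEx}$. Moreover, every class of infinite languages in $\mathbf{Txt}^{\le2}\mathbf{ItFex}_*\cap\mathbf{TxtGEx}$ is in $\mathbf{TxtItEx}$.*

*Proof.* One inclusion is trivial. For the other, let $M$ be a $\mathbf{Txt}^{\le2}\mathbf{ItStEx}_*$-learner for $\mathcal L$. Use the construction of Theorem 3(b) with $b=*$, but make every $G_t$ trivial and every $Y_s$ empty. We verify the resulting learner on one-one texts.

Only the use of (B) needs a replacement. The bag $R_s+F_s$ has at least $K+n$ items of each colour in $\Theta_s$. By Lemma 1(b), adding second copies of fewer than $n$ of its items moves its colour vector into $\Lambda_s$. By Lemma 1(c), the enlarged bag can be arranged into the required loop.

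Loops are inserted permanently only in case (i). Their items then belong to $\pi_0$ and never enter another loop. So every sequence on which $M$ is run in the proof contains each number at most twice. Allowing these second copies in (I1) and (E2), the rest of the proof applies unchanged. Hence $\mathcal L\in\mathbf{Chk}_1=\mathbf{TxtItEx}$.

For the second statement, first apply the transformation from the proof of Theorem 8(a). It works on these texts because their numbers still tend to infinity. □

A bound on the total number of repetitions has a different effect. Let $\mathbf{Txt}^{\ell\text{-rep}}$ refer to the texts in which at most $\ell$ positions carry a number that has appeared before.

**Theorem 16.** *For all $\ell\ge0$, the class $\mathcal L_{\{\ell+1\}}$ is in $\mathbf{Txt}^{\ell\text{-rep}}\mathbf{ItStEx}_{2\ell+2}$, but not in $\mathbf{Txt}^{(\ell+1)\text{-rep}}\mathbf{ItFex}_*$.*

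*Proof.* The learner counts the occurrences of even numbers modulo $2\ell+2$. It conjectures $A$ until it sees an odd number $\mu=\mu(D,E)$, which it stores. On a text for $E\cup\{\mu\}$, the final count exceeds $|E|$ by one of $0,\ldots,\ell$. On a text for $D\cup\{\mu\}$, it exceeds $|E|$ by one of $\ell+1,\ldots,2\ell+1$. So the residue determines the target.

For the negative part, take $\sigma$ and $Z$ from Lemma 13 for a supposed learner, and choose distinct $z_0,\ldots,z_{\ell+1}\in Z$. Let $E=\mathrm{content}(\sigma)\cup\{z_0\}$, $D=E\cup\{z_1,\ldots,z_{\ell+1}\}$ and $\mu=\mu(D,E)$. The learner outputs the same hypotheses on
$$\sigma\diamond z_0^{\ell+2}\diamond\mu\diamond\#^\infty\quad\text{and}\quad\sigma\diamond z_0\diamond\cdots\diamond z_{\ell+1}\diamond\mu\diamond\#^\infty.$$
These texts have at most $\ell+1$ repetitions and belong to different members of the class, a contradiction. □

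## 7 Conclusion

On one-one texts, vacillation gives an iterative learner two things. The first, found in [JKMS16], is the freedom not to choose among equivalent grammars. The second is memory, and we have shown that this memory is exactly a checksum in a finite abelian group whose order is at most the vacillation bound. The learning powers of the individual groups are ordered by embeddability.

A natural next step is to consider texts with prescribed multiplicities. For example, the parity learner for $\mathcal L_{\{1\}}$ still succeeds if every number occurs an odd number of times. We leave open whether such text-types can be characterised by the groups that they preserve.
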